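# Near-optimal hardness of learning loops, monoids, and semirings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $\varepsilon>0$. For $q\le(1/2-\varepsilon)n^2$, we show that the best randomized $q$-query algorithm recovers an expected $2q+\tilde\Theta(n+q/\sqrt n)$ entries of the Cayley table of a worst-case Abelian loop of order $n$, whether or not inversion queries are free. Here $\tilde\Theta$ hides powers of $\log n$. Recovering the whole table with probability $2/3$ takes $n^2/2-\Theta(n^{3/2})$ queries for Abelian loops and $n^2-\Theta(n^{3/2})$ queries for quasigroups. For commutative monoids with $4n^{5/4}\le q\le(1/2-\varepsilon)n^2$, and for commutative semirings with $9n^{5/4}\le q\le(1-\varepsilon)n^2$ and both tables counted, the optimal expected number of entries is $2q+\Theta(n^{3/2})$.

*Keywords:* Query complexity, Loop, Latin square, Monoid, Semiring

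## 1. Introduction

Zumbrägel et al. [11] ask how many products must be queried to learn an unknown binary operation on $n$ elements, and show that $n$ queries are enough for Abelian groups. Balister et al. [1] achieve $(1+o(1))n$ queries for all groups. Chang [3] proves that nothing similar is possible once associativity or inverses are dropped. With $o(n^2)$ queries, a randomized algorithm gets only an expected $o(1)$ fraction of the table right on some Abelian loop, even if it may ask for inverses. He proves the same for commutative aperiodic monoids, and for each table of a commutative semiring.

These statements do not say how the number of correct entries depends on the number $q$ of queries. A query to a commutative operation reveals at most two entries directly, so the question is how far an algorithm can get beyond $2q$. We show that, for every large $n$ and every $q$, each algorithm has an Abelian loop of order $n$ on which its expected number of correct entries is at most
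$$2q+O\Big(n\log^4n+\min\big\{qn^{-1/2}\log^{3/2}n,\ n^{3/2}\log^{1/2}n\big\}\Big),$$
even with unlimited inversion queries (Theorem 12). This is $(2+o(1))q$ as soon as $q\ge n\log^5n$. Conversely, $2q+\Omega(n+q/\sqrt n)$ entries can be recovered when $q\le(1/2-\varepsilon)n^2$, for fixed $\varepsilon>0$ (Theorem 17). For commutative semirings and commutative aperiodic monoids, we prove the bound $2q+O(n^{3/2})$ for every $q$ (Theorem 14 and Corollary 15), and match it in the ranges stated in the abstract (Theorem 18). Taking $q=o(n^2)$ gives Chang's theorems. We leave open the logarithmic factors for loops, and the optimum for monoids and semirings when $q=o(n^{5/4})$.

The closest results on exact recovery come from critical sets, which are minimal sets of entries that determine a Latin square. Ghandehari et al. [8] show that every Latin square has a critical set of size $n^2-\Omega(n^{3/2})$, while some have none smaller than $n^2-O(n^{5/3})$. As noted in [3], the latter is a lower bound on the number of queries for quasigroups, and it is the best one we know of. Hatami and Qian [9] study related learning-theoretic parameters. We raise the query bound to $n^2-O(n^{3/2})$, allowing error probability $1/3$ (Corollary 10), and prove $n^2/2-O(n^{3/2})$ for Abelian loops (Theorem 12). Both second-order terms have the right order (Theorem 17).

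Our main tool is a bound on how well a uniformly random edge coloring of a regular bipartite graph can be predicted when its edges are revealed in an adaptive order. We use martingale weights modeled on the online edge-coloring algorithm of Blikstad et al. [2]. The rescaling rule, the capping of large weights, and the union bound over sets of vertices and colors are adapted from that work. There the weights generate a coloring. Here we compare them with the true conditional probabilities of a uniform coloring, and bound the resulting relative entropy in terms of the prediction rate itself.

Section 2 fixes the model. Section 3 treats quasigroups and Abelian loops, and Section 4 treats semirings and monoids. The algorithms showing tightness are in the Appendix.

## 2. Preliminaries

Write $[n]=\{1,\dots,n\}$.

**Definition 1.** A *quasigroup* is a nonempty set with a binary operation whose Cayley table is a Latin square. An *Abelian loop* is a commutative quasigroup with an identity. A *monoid* has an associative operation with an identity; it is *aperiodic* if each element $x$ satisfies $x^k=x^{k+1}$ for some $k\ge1$. A *commutative semiring* consists of commutative monoids $(R,+)$ and $(R,\cdot)$, with identities $0$ and $1$, such that $x(y+z)=xy+xz$ and $0x=0$ for all $x,y,z\in R$.

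**Definition 2.** A *$q$-query algorithm* is given the groundset, adaptively asks for at most $q$ table entries, and outputs a guess for every entry. It may be randomized and has unlimited computing time. Its *score* is the number of correct guesses, summed over both tables in the case of a semiring.

An inversion query to an Abelian loop returns the inverse of an element, and is not counted in $q$. We state hardness results for a random input. By averaging, each algorithm then has a fixed input on which it does no better.

A *coloring* of a $d$-regular bipartite graph will mean a proper edge coloring with color set $[d]$. Each color thus occurs exactly once at each vertex. All graphs are simple.

**Fact 3.** *A $d$-regular bipartite graph with $N$ edges has at least $\exp(N(\ln d-2))$ colorings.*

*Proof.* Let each side have $k=N/d$ vertices. By the van der Waerden bound [4,5], an $i$-regular bipartite graph with these sides has at least $k!(i/k)^k\ge i^k\exp(-k)$ perfect matchings. Choose the color classes one at a time, and use $d!\ge d^d\exp(-d)$. ∎

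For $\alpha\in[0,1]$ and $\beta\ge0$, with $\beta>0$ whenever $\alpha>0$, put
$$\phi(\alpha,\beta)=\alpha\ln(\alpha/\beta)-\alpha+\beta\ \ge0,$$
where $\phi(0,\beta)=\beta$. Let $\kappa=\exp(41)$.

**Fact 4.** *We have*
$$\beta\le2\phi(\alpha,\beta)+2\alpha,\tag{1}$$
$$\alpha\le\phi(\alpha,\beta)/40+\min\{1,\kappa\beta\}.\tag{2}$$

*Proof.* Inequality (1) follows from $\phi(\alpha,\beta)=\phi(\alpha,\beta/2)+\beta/2-\alpha\ln2$. For (2), note that $\alpha>\kappa\beta$ implies $\phi(\alpha,\beta)\ge40\alpha$. ∎

We also use Doob's maximal inequality: a nonnegative martingale starting at $1$ ever reaches $\lambda$ with probability at most $1/\lambda$.

## 3. Abelian loops

### 3.1. Predicting a random coloring

Let $\Gamma$ be a $d$-regular bipartite graph with $v$ vertices and $N=vd/2$ edges, where $d\ge3$. Let $\chi$ be a uniformly random coloring of $\Gamma$, and put $\Lambda=d\ln d$. All implied constants in this section are absolute.

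An *inspection* reveals the colors of all the edges one at a time, choosing each edge as a deterministic function of the colors seen so far. Fix an inspection. Let $\pi(e,s)$ be the conditional probability that $\chi(e)=s$, given the history just before $e$ is revealed. If $\xi(e,s)$ is determined by that history, then
$$\mathbb E\sum_s\xi(e,s)\pi(e,s)=\mathbb E\,\xi(e,\chi(e)).\tag{3}$$

For $x\in e$, let $a(x,e)$ be the number of unrevealed edges at $x$ just before $e$ is revealed. It takes the values $d,d-1,\dots,1$ on the successive edges at $x$. Define
$$S=\mathbb E\sum_{e,s}\pi(e,s)^2,\qquad W=\mathbb E\sum_e\max_s\pi(e,s),$$
$$Q=\mathbb E\sum_{e=xy}\min\Big\{1,\frac{\Lambda}{a(x,e)\,a(y,e)}\Big\}.$$
Clearly $S\le W$. We shall prove that $S=O(v\sqrt d)$ and $W=O(Q)$.

Give each pair $(x,s)$ of a vertex and a color a *weight*, initially $1$. The pair is *open* until either $s$ is revealed at $x$ or the pair is *frozen*. Just before an edge $e$ is revealed, a *freezing rule*, depending only on the history, freezes some of the open pairs $(x,s)$ with $x\in e$. It must freeze those with $\pi(e,s)=1$. Each pair $(x,s)$ with $x\in e$ that remains open is then *updated at $e$*: its weight is multiplied by
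$$\frac{\mathbf 1[\chi(e)\ne s]}{1-\pi(e,s)}.$$
No other weight changes. The multiplier has conditional mean $1$, so each weight is a nonnegative martingale.

Let $w(x,e,s)$ be the weight of $(x,s)$ just before $e$ is revealed. For $e=xy$, put
$$\rho(e,s)=\frac{w(x,e,s)\,w(y,e,s)}d .$$
A weight is at least $1$ until its color is revealed at its vertex, so $\rho(e,s)>0$ whenever $\pi(e,s)>0$. Let $F$ be the expected number of pairs that are ever frozen, and let
$$D=\mathbb E\sum_{e,s}\phi\big(\pi(e,s),\rho(e,s)\big).$$
Finally, write $w^*(x,s)=w(x,e,s)$, where $e$ is the edge of color $s$ at $x$.

**Lemma 5.** *For every freezing rule, $D\le F+2S$.*

*Proof.* An edge other than $xy$ contains at most one of $x$ and $y$. Hence the product of the weights of $(x,s)$ and $(y,s)$, stopped just before $xy$ is revealed, is a martingale. It follows that $\mathbb E\sum_s\rho(e,s)=1=\sum_s\pi(e,s)$ for each $e$. By (3),
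$$D=\mathbb E\sum_e\ln\pi(e,\chi(e))-\mathbb E\sum_e\ln\rho(e,\chi(e)).$$
By the chain rule, $\prod_e\pi(e,\chi(e))$ is the reciprocal of the number of colorings. Fact 3 bounds the first term by $N(2-\ln d)$. Since
$$\sum_e\ln\rho(e,\chi(e))=\sum_{x,s}\ln w^*(x,s)-N\ln d,$$
we obtain
$$D\le2N-\sum_{x,s}\mathbb E\ln w^*(x,s).\tag{4}$$

Fix $(x,s)$, and let $I_e$ indicate that it is updated at $e$. Using $(1-p)\ln\frac1{1-p}\ge p-p^2$ for $0\le p<1$,
$$\begin{aligned}\mathbb E\ln w^*(x,s)&=\mathbb E\sum_{e\ni x}I_e\,\mathbf 1[\chi(e)\ne s]\ln\frac1{1-\pi(e,s)}\\&\ge\mathbb E\sum_{e\ni x}I_e\,\pi(e,s)-\mathbb E\sum_{e\ni x}\pi(e,s)^2.\end{aligned}$$
By (3), the first term on the last line is the probability that $(x,s)$ is updated at the edge of color $s$ at $x$. This is the probability that it is never frozen. Summing over the $2N$ pairs gives at least $2N-F-2S$, and (4) completes the proof. ∎

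**Lemma 6.** $S=O(v\sqrt d)$.

*Proof.* Freeze a pair only when $\pi(e,s)=1$. Then $F\le2S$, so $D\le4S$. Apply (2) to one factor of $\pi(e,s)^2$. Using $\pi(e,s)\le1$ and (3),
$$S\le\frac D{40}+\mathbb E\sum_e\min\{1,\kappa\rho(e,\chi(e))\}\le\frac S{10}+\sum_{x,s}\mathbb E\min\Big\{1,\frac{\kappa\,w^*(x,s)^2}d\Big\}.$$
In the second step we bounded a product of two weights by the square of the larger one. By the maximal inequality, each of the $vd$ summands is at most
$$\int_0^1\Pr\Big[w^*(x,s)\ge\sqrt{zd/\kappa}\Big]\,dz\le2\sqrt{\kappa/d}.$$
The lemma follows. ∎

To bound $W$, we use a different rule. Let $C=768$. Just before an edge $e\ni x$ is revealed, freeze an open pair $(x,s)$ exactly when
$$w(x,e,s)>\big(1-\pi(e,s)\big)\frac{Cd}{a(x,e)}.\tag{5}$$
This includes the case $\pi(e,s)=1$. An update at $e$ now leaves a weight of at most $Cd/a(x,e)$. As $a(x,\cdot)$ decreases with time, we always have
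$$w(x,e,s)\le\frac{Cd}{a(x,e)}.\tag{6}$$

For $b\in[d]$, let $h_b=\lceil16C\Lambda/b\rceil$. Call a vertex $x$ *typical* if the following holds for every $b\in[d]$. Whenever $Y$ is a set of at least $h_b$ neighbors of $x$, each satisfying $a(y,xy)\ge b$, fewer than $h_b$ colors $s$ satisfy
$$\sum_{y\in Y}w(y,xy,s)\le|Y|/4.\tag{7}$$

**Lemma 7.** *Under rule (5), each vertex $x$ is typical with probability at least $1-1/d$.*

*Proof.* Fix $b$, and write $h=h_b$ and $T=Cd/b$. Fix a set $Y$ of $h$ neighbors of $x$ and a set $Z$ of $h$ colors. For $y\in Y$ and $s\in Z$, let $w'(y,s)$ be a copy of the weight of $(y,s)$ that receives only the updates made at edges $e$ that precede $xy$ and satisfy $a(y,e)\ge b$. Then $0\le w'(y,s)\le T$ throughout. If $a(y,xy)\ge b$, its final value is $w(y,xy,s)$.

We claim that
$$\Phi=\prod_{y\in Y,\ s\in Z}\Big(1-\frac{w'(y,s)}{2T}\Big)$$
is a supermartingale. The edge $e$ about to be revealed contains at most one $y\in Y$, because $\Gamma$ is bipartite. For each $s\in Z$ for which $w'(y,s)$ is about to be updated, put
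$$p_s=\pi(e,s),\qquad\gamma_s=\frac{w'(y,s)}{2T(1-p_s)}\le\frac12.$$
The corresponding factor of $\Phi$ is currently $1-\gamma_s+p_s\gamma_s$. It becomes $1$ if $\chi(e)=s$, and $1-\gamma_s$ otherwise. The events $\chi(e)=s$ are disjoint, so the product of the new factors has conditional mean
$$\Big(1+\sum_s\frac{p_s\gamma_s}{1-\gamma_s}\Big)\prod_s(1-\gamma_s)\le\prod_s(1-\gamma_s+p_s\gamma_s).$$
This proves the claim.

Initially $\Phi\le\exp(-h^2/(2T))$. Since $1-z/2\ge2^{-z}$ on $[0,1]$, Markov's inequality shows that the final values satisfy
$$\Pr\Big[\sum_{y\in Y,\ s\in Z}w'(y,s)\le\frac{h^2}4\Big]\le2^{h^2/(4T)}\exp\Big(-\frac{h^2}{2T}\Big)\le\exp\Big(-\frac{h^2}{4T}\Big)\le d^{-4h}.\tag{8}$$
For each $b$ there are at most $d^{2h}$ choices of $(Y,Z)$. Thus the event in (8) occurs for some $b,Y,Z$ with probability at most $d\cdot d^{-2}$.

If $x$ is not typical, take a violating $b$ and $Y$, and a set $Z$ of $h_b$ colors satisfying (7). Keep the $h_b$ vertices of $Y$ with the smallest sums $\sum_{s\in Z}w(y,xy,s)$. The event in (8) occurs for these vertices and $Z$. ∎

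**Lemma 8.** $W=O(Q)$.

*Proof.* Use rule (5). By (2) and (6),
$$W\le D/40+\kappa C^2Q.\tag{9}$$

Suppose that $(x,s)$ is frozen just before $e$. Let $\sigma(x,s)$ be the sum of $\rho(e',s)$ over the edges $e'\ni x$ revealed from then on, including $e$. Give the pair

- type 1 if $\pi(e,s)>1/2$,
- type 2 if $\pi(e,s)\le1/2$ and $\sigma(x,s)\ge12$, and
- type 3 otherwise.

Let $F_j$ be the expected number of pairs of type $j$. Each $(e,s)$ with $\pi(e,s)>1/2$ accounts for at most two pairs, so $F_1\le8S$.

For type 2, sum (1) over the triples $(x,s,e')$ occurring in the sums $\sigma(x,s)$. Each $(e',s)$ occurs at most twice. By (3), the expected sum of $\pi(e',s)$ over these triples is $F$. Hence
$$12F_2\le4D+2F.$$

We next show that $F_3=O(Q)$. A pair of type 3, frozen just before $e$, keeps a weight greater than $Cd/(2a(x,e))$. Also $a(x,e)\ge2$, since at the last edge at $x$ any open pair has $\pi(e,s)=1$.

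Let $x$ be typical, and let $m\in\{1,2,4,\dots\}$ satisfy $2m\le d$. Let $t_m$ count the pairs $(x,s)$ of type 3 frozen just before an edge $e$ with $2m\le a(x,e)<4m$. Fewer than $4m$ colors are unrevealed at $x$ when this range begins, so $t_m<4m$.

Let $Y_m$ consist of the $m$ neighbors $y$ of $x$ with $m<a(x,xy)\le2m$. Let $b$ be a median of the integers $a(y,xy)$, $y\in Y_m$, and put
$$Y=\{y\in Y_m:a(y,xy)\ge b\}.$$
Thus $|Y|\ge m/2$. Each pair counted by $t_m$ is frozen before any edge from $x$ to $Y$ is revealed, so
$$12>\sigma(x,s)\ge\frac C{8m}\sum_{y\in Y}w(y,xy,s).$$
The last sum is therefore less than $m/8\le|Y|/4$, and $s$ satisfies (7). If $|Y|\ge h_b$, then $t_m<h_b$ because $x$ is typical. Otherwise $t_m<4m<8h_b$. In both cases
$$t_m=O(\min\{m,\Lambda/b\}).$$

On the other hand, at least $m/2$ vertices of $Y_m$ have $a(y,xy)\le b$, and hence
$$\sum_{y\in Y_m}\min\Big\{1,\frac\Lambda{a(x,xy)\,a(y,xy)}\Big\}\ge\min\Big\{\frac m2,\frac\Lambda{4b}\Big\}.$$
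The sets $Y_m$ are disjoint. Summing over $m$ and $x$, we see that typical vertices contribute $O(Q)$ to $F_3$. By Lemma 7, the other vertices contribute at most $v\cdot d\cdot(1/d)=v$. The last edge at each vertex contributes $1$ to the sum defining $Q$, so $v\le2Q$. Thus $F_3=O(Q)$.

Combining the three bounds with Lemma 5,
$$F\le8S+\frac{6F+8S}{12}+F_3.$$
Hence $F\le18S+2F_3$, and
$$D\le20S+2F_3\le20W+O(Q).$$
Substituting into (9) gives $W\le W/2+O(Q)$. ∎

**Theorem 9.** *Suppose that a randomized algorithm adaptively queries the colors of edges of $\Gamma$ and then guesses the rest. Let $q$ be the expected number of edges queried, $U$ the set of unqueried edges, and $X$ the number of correct guesses on $U$. Then*
$$\mathbb EX=O\Big(v\log^3d+q\sqrt{(\log d)/d}\Big)\qquad\text{and}\qquad\mathbb E\big[X-|U|/2\big]=O(v\sqrt d).$$

*Proof.* Independently choose uniformly random linear orders on the two sides of $\Gamma$. Run the algorithm, ignoring repeated queries, and then reveal the edges of $U$ in lexicographic order. For fixed coins and fixed orders this is an inspection, and the guess for an edge of $U$ is made before that edge is revealed. By (3) and the inequality $p-1/2\le p^2/2$,
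$$\mathbb EX\le W,\qquad\mathbb E[X-|U|/2]\le S/2.$$
Lemma 6 gives the second assertion. By Lemma 8, it remains to bound the average of $Q$ over the coins and orders.

Condition on $\chi$ and the coins. Let $u_x$ be the number of edges of $U$ at $x$, and call $x$ *busy* if $u_x<d/2$. There are at most $4(N-|U|)/d$ busy vertices. We charge the summands of $Q$ to vertices.

Charge a queried edge $e$ to an endpoint $x$ with the smaller value of $a(x,e)$. The total charge to $x$ is at most $\sum_{a>u_x}\min\{1,\Lambda/a^2\}$. This is $O(\sqrt\Lambda)$ always, and $O(\log d)$ if $x$ is not busy.

Charge an edge $e=xy\in U$ to an endpoint $x$ with $u_x\le u_y$. The variable $a(x,e)$ depends only on the order of the side containing $y$, and vice versa. Thus $a(x,e)$ and $a(y,e)$ are independent and uniform on $[u_x]$ and $[u_y]$, respectively. Using $\min\{1,z\}\le\sqrt z$ and $\min\{1,z\}\le z$, the expected charge of $e$ is at most
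$$\min\Big\{\frac{4\sqrt\Lambda}{u_x},\ \frac{\Lambda(1+\ln d)^2}{u_x^2}\Big\}.$$
At most $u_x$ such edges are charged to $x$. Their total is $O(\sqrt\Lambda)$ always, and $O(\log^3d)$ if $x$ is not busy.

The average of $Q$ is therefore $O(v\log^3d+q\sqrt\Lambda/d)$. ∎

**Corollary 10.** *On a uniformly random quasigroup with groundset $[n]$, $n\ge3$, every $q$-query algorithm has expected score at most*
$$q+O\big(n\log^3n+q\sqrt{(\log n)/n}\big).$$
*If it recovers the whole table with probability at least $2/3$, then $q\ge n^2-O(n^{3/2})$.*

*Proof.* Latin squares are the colorings of $K_{n,n}$, so Theorem 9 gives the first assertion. For the second, assume $q<n^2$ and add queries until exactly $u=n^2-q$ cells are unqueried. Then $\mathbb EX\ge2u/3$, so $u/6=O(n^{3/2})$. ∎

### 3.2. From colorings to loops

A commutative table corresponds to an edge coloring of a complete graph. Ferber and Jain [7] construct such colorings from regular bipartite subgraphs. Ferber et al. [6] decompose pseudorandom regular graphs into logarithmically many regular bipartite graphs, correcting degrees with the edges across a fixed cut. We follow that plan, and give a direct proof with the degree bounds we need.

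**Lemma 11.** *For all sufficiently large even $n$, the edges of $K_n$ can be partitioned into a perfect matching $M$ and spanning regular bipartite graphs $\Gamma_0,\dots,\Gamma_J$, with $J=O(\log n)$, whose degrees satisfy*
$$d_i=\Omega(n/\log^2n)\qquad\text{and}\qquad\sum_i\sqrt{d_i}=O(\sqrt n).$$

*Proof.* Put $p=n/2$, $J=\lceil\log_2p\rceil$ and $r=\lceil p/J^2\rceil$. Take as vertices the set $P=\{0,\dots,p-1\}$ and a disjoint copy $P'$. Primes will denote copies. Call the edges between $P$ and $P'$ *cross edges*.

For $i\in[J]$, let $B_i$ join $x,y\in P$ when $x-y\equiv2^{i-1}\pmod{2^i}$. These graphs partition the edges inside $P$. Put $k_i=\lceil p/2^i\rceil$. Then $B_i$ is a disjoint union of complete bipartite graphs whose sides, being residue classes modulo $2^i$, have size $k_i$ or $k_i-1$. Thus all degrees are $k_i$ or $k_i-1$, and $B_i$ has a bipartition $P=P_1\cup P_2$ with $|P_1|$ and $|P_2|$ differing by at most one.

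For $i=1,\dots,J$ in turn, form $\Gamma_i$ by adding unused cross edges to $B_i\cup B_i'$ as follows. For each $j\in\{1,2\}$, write $P_j=V_1\cup V_2$, where $V_1\cap V_2$ is the set of vertices of $P_j$ of degree $k_i-1$ in $B_i$, and $|V_1|,|V_2|\ge\lfloor|P_j|/2\rfloor$. Successively add

- one perfect matching between $V_1$ and $V_1'$,
- one between $V_2$ and $V_2'$, and
- $r-1$ between $P_j$ and $P_j'$.

These matchings exist by Hall's theorem. Indeed, each set involved has at least $p/5$ vertices, while at most $J(r+1)=o(p)$ cross edges are ever used at a vertex. The graph $\Gamma_i$ is regular of degree $d_i=k_i+r$, and is bipartite with sides $P_1\cup P_2'$ and $P_2\cup P_1'$.

The remaining edges are all cross edges, and they form a regular graph of degree $p-o(p)$. Split it into a perfect matching $M$ and a graph $\Gamma_0$. Finally, every $d_i$ is at least $r$, and
$$\sum_i\sqrt{d_i}\le\sqrt p+\sum_{i=1}^J\sqrt{k_i}+J\sqrt r=O(\sqrt p).\qquad∎$$

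**Theorem 12.** *For every sufficiently large $n$, there is a distribution on Abelian loops with groundset $[n]$ such that the following hold for every $q$ and every $q$-query algorithm with unlimited inversion queries.*

(i) *The expected score is at most*
$$2q+O\Big(n\log^4n+\min\big\{qn^{-1/2}\log^{3/2}n,\ n^{3/2}\log^{1/2}n\big\}\Big).$$

(ii) *If the algorithm recovers the whole table with probability at least $2/3$, then $q\ge n^2/2-O(n^{3/2})$.*

*Proof.* Apply Lemma 11 to the complete graph on $[n]$ if $n$ is even, and on $[n]\cup\{\infty\}$ if $n$ is odd. Color the graphs $\Gamma_i$ independently and uniformly at random, using disjoint sets of colors. Give $M$ one further color. For distinct $x,y\in[n]$, let $L(x,y)$ be the color of $xy$.

- If $n$ is even, give all cells $L(x,x)$ a single new color, and let $\iota=1$.
- If $n$ is odd, let $L(x,x)$ be the color of the edge $x\infty$, and let $\iota$ be the partner of $\infty$ in $M$.

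In both cases $L$ is a symmetric Latin square of order $n$. Define $x\cdot y$ by
$$L(\iota,x\cdot y)=L(x,y).$$
This is an Abelian loop with identity $\iota$. The inverse of $x$ is the $y$ with $L(x,y)=L(\iota,\iota)$. It is $x$ itself if $n$ is even or $x=\iota$, and the partner of $x$ in $M$ otherwise. Inverses thus do not depend on the random choices, and inversion queries can be discarded.

We simulate the given algorithm by one that queries edges. It first queries the at most $n$ edges at $\iota$, learning the bijection $z\mapsto L(\iota,z)$. Each multiplication query then costs at most one edge query. Every edge corresponds to one diagonal cell or to two symmetric cells. To guess the color of an edge, the simulation picks one of its cells uniformly at random and applies the bijection to the output in that cell.

Let $q_i$, $U_i$ and $X_i$ be the quantities of Theorem 9 for $\Gamma_i$. That theorem applies because the colorings of the other graphs can be regarded as coins.

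(i) The cells that lie on the diagonal, or correspond to $M$ or to queried edges, number at most $2q+O(n)$. The expected score is therefore at most
$$2q+O(n)+2\sum_i\mathbb EX_i\le2q+O\Big(n\log^4n+\sqrt{\log n}\,\sum_i\frac{q_i}{\sqrt{d_i}}\Big).$$
Since $\sum_iq_i\le q+n$ and $d_i=\Omega(n/\log^2n)$, the last sum is $O((q+n)n^{-1/2}\log n)$. Since $q_i\le nd_i$, it is also at most $n\sum_i\sqrt{d_i}=O(n^{3/2})$.

(ii) Put $u=\lfloor n^2/2\rfloor-2n-q$, and assume $u>0$. At least $u$ edges outside $M$ are unqueried. Add queries until exactly $u$ are. With probability at least $2/3$ all guesses are correct, so
$$\frac u6\le\sum_i\mathbb E\big[X_i-|U_i|/2\big]=O\Big(n\sum_i\sqrt{d_i}\Big)=O(n^{3/2}).\qquad∎$$

## 4. Commutative semirings and monoids

We use the familiar construction of semigroups in which all products of three elements coincide (see Kleitman et al. [10]), once for each operation.

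For $n\ge6$, partition a set $R$ of size $n$ into $\{0,1,\infty\}$, $A$ and $B$, where $|B|=m=\lceil\sqrt n\rceil$. Given maps $f$ and $g$ from the two-element subsets of $A$ to $B$, define commutative operations on $R$ as follows.

- For all $x$, let $0+x=x$, $\ 0\cdot x=0$ and $1\cdot x=x$.
- For distinct $x,y\in A$, let $x+y=f(\{x,y\})$ and $x\cdot y=g(\{x,y\})$.
- Let every other sum and product be $\infty$.

**Lemma 13.** *$(R,+,\cdot)$ is a commutative semiring, and both of its monoids are aperiodic.*

*Proof.* A sum of two nonzero elements lies in $B\cup\{\infty\}$, so a sum of three is $\infty$ under either bracketing. The same holds for products of elements outside $\{0,1\}$. The remaining cases of associativity are immediate. We also have $x+x+x=x+x$ and $x^3=x^2$ for all $x$.

The law $x(y+z)=xy+xz$ is clear if $x\in\{0,1\}$ or $0\in\{y,z\}$. Otherwise $y+z\in B\cup\{\infty\}$, and the left side is $\infty$. Each of $xy$ and $xz$ lies in $\{x\}\cup B\cup\{\infty\}$. They are thus nonzero and are not two distinct elements of $A$, so the right side is also $\infty$. ∎

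**Theorem 14.** *For every $n\ge6$, there is a distribution on commutative semirings of order $n$, with both monoids aperiodic, that has the following property. If an algorithm makes an expected $q'$ queries to one of the tables, and any number to the other, then it gets an expected number of at most*
$$2q'+3n^{3/2}+9n$$
*entries of the former table right. In particular, every $q$-query algorithm has expected score at most $2q+O(n^{3/2})$.*

*Proof.* Choose all values of $f$ and $g$ independently and uniformly. At most $2(m+3)n+n$ cells of a table are not indexed by two distinct elements of $A$. Among the other cells, each query reveals at most two. Given the algorithm's coins and answers, every unrevealed one is uniform on $B$, and so is guessed correctly with probability at most $1/m$. The expected total is at most
$$2q'+n^2/m+(2m+7)n\le2q'+3n^{3/2}+9n.\qquad∎$$

Considering $(R,+)$ alone gives the following.

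**Corollary 15.** *For every $n\ge6$, there is a distribution on commutative aperiodic monoids of order $n$ on which every $q$-query algorithm has expected score at most $2q+3n^{3/2}+9n$.*

## Appendix. Matching algorithms

Throughout, $\varepsilon>0$ is fixed, $n$ is sufficiently large, and implied constants may depend on $\varepsilon$. No inversion queries are used. The first lemma adapts the forcing argument of Ghandehari et al. [8, Theorem 1].

**Lemma 16.** *Let $k$ be an integer with $\sqrt n\le k\le n$, and put $\mu=(k-1)\sqrt n/20$. There is an algorithm that makes at most $kn$ queries to an Abelian loop of order $n$ and, with probability at least $0.9$, deduces the products of at least $\mu/4$ unqueried two-element subsets.*

*Proof.* Choose a uniformly random set $A$ of $k$ elements. *Postpone* each two-element subset of $A$ independently with probability $p=\sqrt n/(10k)$. Query all other unordered pairs that meet $A$, including the diagonal ones. The product of a postponed pair $\{x,y\}$ can be deduced if it is the only element absent from the known parts of both row $x$ and row $y$.

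Condition on $\{x,y\}$ being postponed. For $s\ne xy$, define $x'$ and $y'$ by $xx'=yy'=s$. For $s$ to be absent from both known parts, the pairs $\{x,x'\}$ and $\{y,y'\}$ must be postponed. This forces $x,y,x',y'$ to be distinct, and has probability at most $(k/n)^2p^2=1/(100n)$. So the deduction fails with probability at most $1/100$.

The number of postponed pairs is binomial with mean $\mu$, and exceeds $\mu/2$ with probability $1-o(1)$. By Markov's inequality, the number of failures exceeds $\mu/4$ with probability at most $0.04$. ∎

**Theorem 17.**

(i) *For $q\le(1/2-\varepsilon)n^2$, some $q$-query algorithm has expected score $2q+\Omega(n+q/\sqrt n)$ on every Abelian loop of order $n$.*

(ii) *The whole table can be recovered with probability at least $2/3$ using $n^2/2-\Omega(n^{3/2})$ queries for every Abelian loop, and $n^2-\Omega(n^{3/2})$ queries for every quasigroup, of order $n$.*

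*Proof.* (i) If $q<200n^{3/2}$, query $q$ distinct off-diagonal unordered pairs and guess the other entries uniformly. The expected score is $2q+(n^2-2q)/n=2q+\Omega(n)$.

Otherwise, apply Lemma 16 with $k=\lfloor q/n\rfloor$, so that $\mu\ge q/(40\sqrt n)\ge5n$. Spend the remaining queries on pairs whose products are still unknown, as long as there are any. The score is always at least $2q-n$. With probability at least $0.9$, it is at least
$$\min\{n^2,\ 2q-n+\mu/2\}=2q-n+\mu/2.$$
Its expectation is thus at least $2q+\mu/4$.

(ii) For Abelian loops, apply Lemma 16 with $k=n$, and then query the postponed pairs that were not deduced. Give up if this would bring the total above $\binom{n+1}2-\mu/4$.

For quasigroups, postpone each cell independently with probability $1/(10\sqrt n)$. A wrong symbol for a postponed cell survives only if two other specified cells are postponed, one in its row and one in its column. The deduction again fails with probability at most $1/100$, and the same argument applies. ∎

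**Theorem 18.** *For $4n^{5/4}\le q\le(1/2-\varepsilon)n^2$, some $q$-query algorithm has expected score $2q+\Omega(n^{3/2})$ on every commutative monoid of order $n$. The same holds for commutative semirings when $9n^{5/4}\le q\le(1-\varepsilon)n^2$.*

*Proof.* Consider a monoid, and let $k=\lceil n^{1/4}\rceil$. Choose $x_1,\dots,x_k,y_1,\dots,y_k$ independently and uniformly, and query their rows. This takes at most $2kn\le q$ queries. For independent uniform elements $x,y,x',y'$, put
$$\alpha=\Pr[xy=x'y'],\qquad\beta=\Pr[xy=xy'].$$
We can now write down three tables.

1. The constant table with entry $x_1y_1$ has expected score $\alpha n^2$.
2. The table with entry $xy_1$ in each cell $(x,y)$ has expected score $\beta n^2$.
3. The third table has the correct row for every product $x_iy_j$, computed from $(x_iy_j)z=x_i(y_jz)$, and is arbitrary elsewhere.

If $\alpha>k^{-2}$ or $\beta>k^{-1}$, one of the first two tables has expected score at least $n^2/k^2\ge n^{3/2}/4$. Otherwise, the expected number of quadruples $(i,j,i',j')$ with $x_iy_j=x_{i'}y_{j'}$ is at most
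$$k^2+2k^3\beta+k^4\alpha\le4k^2.$$
By the Cauchy–Schwarz and Jensen inequalities, the expected number of distinct products $x_iy_j$ is then at least $k^2/4$. So the third table has expected score at least $n^{3/2}/4$. Choosing one of the three tables uniformly gives expected score at least $n^{3/2}/12$ in all cases.

Independently, query a uniformly random set of $q-2kn$ unordered pairs, diagonal ones included, and correct the chosen table accordingly. Each cell is covered with probability
$$\theta=(q-2kn)\Big/\binom{n+1}2\le1-2\varepsilon.$$
The expected score is at least
$$\theta n^2+(1-\theta)\frac{n^{3/2}}{12}\ge2q-O(n^{5/4})+\frac{\varepsilon n^{3/2}}6.$$
For a semiring, run this algorithm on each table with $\lfloor q/2\rfloor$ queries. ∎
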